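\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Entropic Normality of the Maximum Likelihood Estimator\\ up to Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian approximations for the joint law of a $d$-dimensional maximum likelihood estimator (MLE) based on $n$ observations usually require $d^2\ll n$. This paper shows that $d\ll n$ is enough in regression on independent random covariates, and that the approximation then holds in relative entropy. For linear regression with a smooth convex loss and non-Gaussian design and noise, we prove that the entire normalized estimator has relative Fisher information and relative entropy $O(d/n)$ with respect to the standard Gaussian law. No smoothing is used, and nothing is assumed about the density of the estimator. When $d$ is proportional to $n$, any $k$ coordinates are within $O(k/n)$ of a Gaussian vector independent of all the others. The rate and the range $d=o(n)$ cannot be improved in this class. With the classical Fisher normalization the sharp range is $d=o(n^{2/3})$. For the logistic MLE with a symmetric design we obtain the bound $O((d/n)\log(n/d))$, outside an event of vanishing probability. The main tool is a flow on the data that moves one fitted coefficient while fixing every residual and every other coefficient.
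\end{abstract}

\section{Introduction}
Consider observations $Y_i=x_i^\top\theta_0+\xi_i$, $i=1,\ldots,n$, with random covariates $x_i\in\R^d$ and noise density $f$. Let $\hth_n$ be the MLE of $\theta_0$, or more generally an M-estimator. We ask how large $d$ can be before the law of the whole vector $\hth_n$ stops being close to a Gaussian law in relative entropy. This is a demanding notion of closeness: by Pinsker's inequality it controls every event involving all $d$ coordinates.

Our starting point is the work of Barnes and Dytso \cite{BD}. For a scalar parameter, they proved that the normalized MLE converges in relative entropy if it is first smoothed, or if its own density is assumed to be uniformly regular. They proposed multivariate parameters and M-estimators as the next cases to understand.

When $d$ grows, a barrier appears at $d\approx\sqrt n$. The averaged Hessian of the log-likelihood differs from its mean by about $d^2/n$ in squared Frobenius norm. Past this point the normalized estimator is no longer close to a normalized sum of scores, so a central limit theorem (CLT) for sums does not help. Even for Gaussian least squares, the law of $\hth_n$ given the design has average relative entropy of order at least $d^2/n$ from any fixed Gaussian law.

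We show that the unconditional law has no such barrier. For designs with independent entries, an explicit scalar $\sigma_n$, and $Z\sim\mathcal N(0,\Id_d)$,
\begin{equation}\label{eq:intro}
D\big(\sqrt n(\hth_n-\theta_0)/\sigma_n\,\big\|\,Z\big)\le C\,\frac dn
\qquad\text{whenever } d\le\kappa n,\quad \kappa<1 .
\end{equation}
The same bound holds for relative Fisher information. Thus, in these models, the regularity that \cite{BD} has to assume is part of the conclusion. We also prove a version of \eqref{eq:intro} for logistic regression, where the responses are discrete.

The proof never expands the estimator. For each $j$ we construct a vector field on the data along which the $j$th fitted coefficient grows at unit speed and all other coefficients and all residuals stay fixed. There are many such fields, and the divergence of each represents the $j$th component of the score of $\hth_n$. We choose one for which the likelihood equation cancels the leading random term exactly. What remains is a multiple of the $j$th coefficient, up to a relative error $n^{-1/2}$ at every dimension.

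\subsection{Prior Work}
The entropic CLT for sums is due to Barron \cite{Barron}, and the rate $1/n$ under a Poincar\'e inequality to \cite{ABBN,JB}. For sums in $\R^d$, the rate $d/n$ was obtained up to a logarithm in \cite{CFP}; see \cite{Maitre,DimFree} for recent improvements. Bound \eqref{eq:intro} gives this rate for an implicitly defined nonlinear statistic.

Regression M-estimators with growing $d$ go back to Huber \cite{Huber}. Normality of a single contrast was proved in \cite{Portnoy85,Mammen}. For $d$ proportional to $n$, the risk, the empirical distribution of the coordinates, and individual coordinates are treated in \cite{EBBLY,DM,EK,LBE,BSZ}. Of these, \cite{LBE} is closest in its mode of convergence: it proves normality in total variation of one coordinate at a time, for fixed designs. For logistic regression with Gaussian covariates, \cite{SC,ZSC} give the limits of finitely many coordinates and of their empirical distribution. In that case rotation invariance makes the direction of the component orthogonal to $\theta_0$ uniform, a symmetry that our designs lack. The breakdown of classical $p$-values near $d=n^{2/3}$ was identified in \cite{FDL}.

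For the whole vector, normal approximation in exponential families holds when $d^2/n\to0$ \cite{Portnoy88}. Bounds over restricted classes of sets, such as convex sets or balls, appear in \cite{SZ,CD}, and the Bayesian counterpart for $d^2\ll n$ is in \cite{Kat}. These works allow models and designs that ours does not. We know of no earlier result that approximates the full law of such an estimator over all Borel sets, for non-Gaussian designs, throughout $d=o(n)$.

Several of our ingredients are standard. Writing a score as a conditional expectation goes back to Stam \cite{Stam}. Stein kernels \cite{Stein} and integration by parts are used to bound information distances in \cite{NPS,LNP,Dung}, and the last step of our logistic proof adapts the HSI inequality of \cite{LNP}. Leave-one-out comparisons, the derivative formulas for $\hth_n$, and the form of $\sigma_n$ are familiar from \cite{EBBLY,EK,BSZ}. The new ingredient is the vector field of Proposition~\ref{prop:flow}.

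\subsection{Outline}
Section~\ref{sec:prelim} defines the model and lists the assumptions, with examples. Section~\ref{sec:main} contains the results, Section~\ref{sec:proofs} their proofs, and Section~\ref{sec:conclusion} some open questions. We first fix notation.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random quantity. The vector $Z$ is standard Gaussian, $Z_S$ is its restriction to the coordinates in $S$, and $\nabla_j$ is the $j$th partial derivative on $\R^d$. Relative entropy and mutual information, in nats, are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. A random vector $G$ with density $p$ has relative Fisher information
\[
J(G)=\E|\nabla\log p(G)+G|^2 .
\]
The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem Definition and Some Preliminaries}\label{sec:prelim}
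Let $X$ be the $n\times d$ matrix with rows $x_i^\top$. The noise variables $\xi_i$ are i.i.d.\ with density $f$ and independent of $X$. For a loss $\ell$ with derivative $\psi$, let
\begin{equation}
\hth_n=\arg\min_{\theta\in\R^d}\sum_{i=1}^n\ell(Y_i-x_i^\top\theta).
\end{equation}
The MLE corresponds to $\ell=-\log f$ up to a constant. Write $r_i=Y_i-x_i^\top\hth_n$, $\psi_i=\psi(r_i)$, $\bpsi=(\psi_i)_{i\le n}$, and
\begin{equation}
W=\diag(\psi'(r_i)),\qquad H=X^\top WX,\qquad A=W-WXH^{-1}X^\top W .
\end{equation}
The estimating equation is $X^\top\bpsi=0$. We study the normalized error
\begin{equation}\label{eq:Zn}
Z_n=\frac{\sqrt n\,(\hth_n-\theta_0)}{\sigma_n},\qquad
\sigma_n^2=\frac{n\,\E|\bpsi|^2}{(\E\tr A)^2}.
\end{equation}
The classical asymptotic variance is $\sigma^2=\E\psi(\xi_1)^2/(\E\psi'(\xi_1))^2$. For the MLE it is the reciprocal of the Fisher information of $f$.

\subsection{Regularity Conditions}
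Fix $K\ge2$. A law has Poincar\'e constant at most $K$ if $\mathrm{Var}(h)\le K\,\E|\nabla h|^2$ for all locally Lipschitz square-integrable $h$. The \emph{Stein kernel} of a centered density $g$ on $\R$ is
\[
\tau(x)=\frac1{g(x)}\int_x^\infty u\,g(u)\,\rmd u .
\]
Under $g$ it satisfies $\E[xh(x)]=\E[\tau(x)h'(x)]$.

\begin{assumption}[Design]\label{ass:design}
The entries of $X$ are independent, with mean $0$ and variance $1$. Each has Poincar\'e constant at most $K$ and a density bounded by $K$, which is positive and continuous on an open interval and zero elsewhere. On that interval its Stein kernel is locally Lipschitz, with $\tau(x)+|\tau'(x)|\le K(1+|x|)$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The density $f$ is positive and $C^2$, with Poincar\'e constant at most $K$. The function $\rho=-f'/f$ satisfies $|\rho'|\le K$.
\end{assumption}

\begin{assumption}[Loss]\label{ass:loss}
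The loss is $C^2$, with $\ell(0)=\psi(0)=0$ and $K^{-1}e^{-K\ell}\le\psi'\le K$. Moreover $\E e^{\ell(\xi_1)/K}<\infty$.
\end{assumption}

\subsection{Remarks on Regularity Conditions}
All three conditions concern the model and can be checked in one dimension. The noise need not be centered or symmetric. Placing the minimum of $\ell$ at $0$ is therefore only a normalization.

The entries of $X$ need not be identically distributed. Correlated covariates $Bx_i$, with $B$ any fixed invertible matrix, are also covered: the results then apply to $B^\top(\hth_n-\theta_0)$.

Since we minimize over all of $\R^d$, the boundary atoms discussed in \cite{BD} do not occur. On the other hand, we require a convex loss and random covariates, so our setting does not contain theirs.

\subsection{Examples}
\begin{itemize}
\item \emph{Designs.} Every log-concave law with mean $0$ and variance $1$ satisfies Assumption~\ref{ass:design} with a universal $K$; see the Appendix. This includes standardized Gaussian, uniform, Laplace and exponential entries.
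\item \emph{Maximum likelihood.} Assumptions~\ref{ass:noise} and~\ref{ass:loss} hold for the MLE as soon as $f$ is positive and $C^2$ and
\begin{equation}
c f^{\,a}\le(-\log f)''\le C\qquad\text{for some }a\ge0 .
\end{equation}
Indeed, $f$ is then log-concave, so it has a finite Poincar\'e constant \cite{Bobkov} and $\int\sqrt f<\infty$. For the logistic location family considered in \cite{BD}, $(-\log f)''=2f$. Gaussian, hyperbolic secant and skewed hyperbolic noise also qualify.
\item \emph{Other M-estimators.} The losses $\log\cosh r$ and $\sqrt{1+r^2}-1$ are allowed for any noise satisfying Assumption~\ref{ass:noise}. Least squares is allowed if the noise is also sub-Gaussian.
\end{itemize}

\section{Main Results}\label{sec:main}
We begin with the bound for linear regression. We then treat the classical normalization, show that both results are sharp, and turn to logistic regression.

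\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:design}--\ref{ass:loss} hold and let $\kappa\in(0,1)$. There are $C,n_0$, depending only on $(\kappa,K,f,\ell)$, such that the following holds for $n\ge n_0$ and $1\le d\le\kappa n$. We have $C^{-1}\le\sigma_n\le C$, the vector $Z_n$ has a density $p_n\in W^{1,1}(\R^d)$, and
\begin{equation}\label{eq:coord}
\max_{j\le d}\ \E\big(\nabla_j\log p_n(Z_n)+Z_{n,j}\big)^2\le\frac Cn .
\end{equation}
Consequently
\begin{equation}\label{eq:full}
2D(Z_n\|Z)\le J(Z_n)\le\frac{Cd}n ,
\end{equation}
and for every $S\subset\{1,\ldots,d\}$,
\begin{equation}\label{eq:subset}
D(Z_{n,S}\|Z_S)+I(Z_{n,S};Z_{n,S^c})\le\frac{C|S|}{n}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:proofmain}.
\end{IEEEproof}

For $d=o(n)$, the whole estimator is therefore Gaussian up to $O(\sqrt{d/n})$ in total variation. For $d$ proportional to $n$, any $o(n)$ coordinates are asymptotically i.i.d.\ Gaussian and independent of the rest. In that regime \eqref{eq:full} is still informative. By data processing, $\PP(Z_n\in E)\le C/\log(1/\PP(Z\in E))$ for every Borel set $E$. So any property that $Z$ has with probability tending to one is shared by $Z_n$.

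\begin{cor}\label{cor:classical}
Let Assumptions~\ref{ass:design}--\ref{ass:loss} hold and let $\psi'$ be Lipschitz. For $n\ge n_0$ and $d\le n^{2/3}$,
\begin{equation}
D\big(\sqrt n(\hth_n-\theta_0)/\sigma\,\big\|\,Z\big)\le C\Big(\frac dn+\frac{d^3}{n^2}\Big).
\end{equation}
\end{cor}
\begin{IEEEproof}
See Section~\ref{sec:proofcor}.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
Let $\ell(r)=r^2/2$.
\begin{enumerate}
\item Let the design and the noise be standard Gaussian, so that $\hth_n$ is the MLE and $\sigma=1$. For $d\le n-2$ we have $D(\sqrt n(\hth_n-\theta_0)\|Z)\ge d^3/(8n^2)$. If $d/n\to\kappa\in(0,1)$, then
\[
\liminf_{n\to\infty}\ \inf_{G\text{ Gaussian}}D(\hth_n\|G)\ge\frac12\Big(\frac\kappa{1-\kappa}+\log(1-\kappa)\Big)>0 .
\]
\item Let Assumptions~\ref{ass:design}--\ref{ass:loss} hold, with the entries of $X$ drawn from one fixed law. Suppose $\E X_{11}^3\ne0$, $\E\xi_1=0$ and $\E\xi_1^3\ne0$. There are $c,\kappa_0>0$ such that $D(Z_{n,S}\|Z_S)\ge c|S|/n$ for all large $n$, all $d\le\kappa_0n$ and all $S$.
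\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:prooflower}.
\end{IEEEproof}

In logistic regression the pairs $(x_i,Y_i)$ are i.i.d., with $Y_i\in\{-1,1\}$ and
\[
\PP(Y_i=y\mid x_i)=\varsigma(y\,x_i^\top\theta_0),\qquad \varsigma(u)=1/(1+e^{-u}).
\]
The MLE fails to exist with positive probability, so some event has to be discarded. It is also biased in high dimension \cite{SC}, so we compare it with the Gaussian law having its own mean and covariance.

\begin{thm}\label{thm:logistic}
In the logistic model, suppose $K^{-1}\le|\theta_0|\le K$. Let the coordinates of $x_i$ be independent, with variance $1$ and even densities $e^{-U_j}$, where $U_j\in C^3$, $K^{-1}\le U_j''\le K$ and $|U_j'''|\le K$. There are $\kappa_0,C,n_0>0$, depending only on $K$, with the following property.

For $n\ge n_0$ and $1\le d\le\kappa_0n$ there is an event $\mathcal E$, determined by the data and an independent uniform variable, such that $\PP(\mathcal E)\ge1-1/n$ and the MLE $\hth_n$ exists on $\mathcal E$. Conditionally on $\mathcal E$,
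\begin{equation}\label{eq:logistic}
D(\hth_n\|G_n)\le C\,\frac dn\log\frac nd ,
\end{equation}
where $G_n$ is Gaussian with the conditional mean and covariance of $\hth_n$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:prooflogistic}.
\end{IEEEproof}

In particular, the unconditional total variation distance between the logistic MLE and $G_n$ tends to zero whenever $d=o(n)$, however the estimator is defined when no maximizer exists.

\section{Proofs}\label{sec:proofs}
We drop the subscript from $\hth_n$. For a random scalar, vector or matrix $G$, the notation $G=\cO(a)$ means that for every $p<\infty$ there are $C_p,n_p$ such that $\|G\|_p\le C_pa$ for $n\ge n_p$. Vectors are measured in Euclidean norm and matrices in operator norm. The constants are uniform in $d$ and in all row and column indices. By the inequalities of Minkowski and H\"older, such bounds may be added and multiplied. We use the following published results.

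\begin{enumerate}
\item[(F1)] \cite{BGL} If $G$ has a finite second moment and $J(G)<\infty$, then $D(G\|Z)\le J(G)/2$. With $Z$ independent of $G$,
\[
D(G\|Z)=\int_0^1\frac{J(\sqrt{1-s}\,G+\sqrt s\,Z)}{2(1-s)}\,\rmd s .
\]
\item[(F2)] \cite[Thm.~1.2]{RV} If $G$ has independent coordinates with densities at most $K$ and $|u|=1$, then $u^\top G$ has density at most $\sqrt2K$.
\item[(F3)] \cite{Latala} A matrix $G$ with independent centered entries satisfies
\[
\E\|G\|\le C\Big[\max_i\Big(\sum_j\E G_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E G_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E G_{ij}^4\Big)^{1/4}\Big].
\]
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
The error $\hth-\theta_0$ does not depend on $\theta_0$, so take $\theta_0=0$. Then $r=\xi-X\hth$. Let $\widetilde X=[X,\xi]$, an $n\times(d+1)$ matrix.

On the set where $\widetilde X$ has full column rank, $\hth$ is unique and $C^1$ by the implicit function theorem, and $\bpsi\ne0$. Every function that we differentiate below is locally Lipschitz on this set. Almost surely, $\widetilde X$ keeps full rank after any one row is deleted. These functions are thus locally Lipschitz in each observation, for almost every value of the others. This justifies integrating by parts one variable at a time; the moment bounds below supply the integrability.

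For the same reason the Poincar\'e inequality tensorizes. For $p=2,4,8,\ldots$ and $G\in L^p$ it gives
\begin{equation}\label{eq:poincare}
\|G-\E G\|_p\le C_p\|\nabla G\|_p ,
\end{equation}
where $\nabla$ is the gradient in all the data. To see this for centered $G$ and $p\ge4$, apply the Poincar\'e inequality to $|G|^{p/2}$. This yields $\|G\|_p^2\le\|G\|_{p/2}^2+Kp^2\|\nabla G\|_p^2/4$, and one inducts.

Fix a column $j$. Let $\tau_i$ be the Stein kernel of $X_{ij}$ evaluated at $X_{ij}$, let $\tau_i'$ be its derivative there, and put $\rho_i=\rho(\xi_i)$, $\rho_i'=\rho'(\xi_i)$. All four are $\cO(1)$. Define
\begin{equation}\label{eq:PQM}
P=\sum_i\tau_i\rho_i\psi_i,\qquad Q=\sum_i\tau_i\psi_i^2,\qquad M=\sum_i\tau_i(\rho_i^2-\rho_i').
\end{equation}

\subsubsection{Nondegeneracy}
\begin{lem}\label{lem:basic}
We have $X=\cO(\sqrt n)$, $\hth=\cO(1)$ and $\psi_i=\cO(1)$. Each of $H^{-1}$, $Q^{-1}$ and $(\sum_i\tau_iA_{ii})^{-1}$ is $\cO(1/n)$.
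\end{lem}
\begin{IEEEproof}
By (F3) and \eqref{eq:poincare}, both $X$ and $\widetilde X$ are $\cO(\sqrt n)$. Put $\eta=(1-\kappa)/4$ and $m=\lceil(1-2\eta)n\rceil$. Then $m\ge n/2$, and $m-d-1\ge\eta n$ for large $n$. Let $s_*\sqrt n$ be the least singular value among all submatrices $\widetilde X_N$ formed by a set $N$ of $m$ rows.

The density $f$ is bounded by $\E|\rho_1|$. By (F2) and the volume of a ball, $\PP(|\widetilde X_Nu|\le2v\sqrt n)\le(Cv)^m$ for each unit vector $u$ and each $v>0$. A union bound over $N$ and over a $(v/L)$-net of the sphere gives, for $v\le1\le L$,
\begin{equation}\label{eq:net}
\PP\big(s_*\le v,\ \|\widetilde X\|\le L\sqrt n\big)\le2^n(3L/v)^{d+1}(Cv)^m .
\end{equation}
Taking $L=v^{-\eta/2}$ yields $\PP(s_*\le v)\le(Cv^{\eta/2})^n+C_pv^{p\eta/2}$ for every $p$. Hence $1/s_*=\cO(1)$.

Let $g$ be the density of $X_{ij}$. If $x\ge0$ and $q=\PP(X_{ij}>x)$, then $g\le K$ implies $\int_x^\infty ug(u)\,\rmd u\ge q^2/(2K)$. Thus $\tau(x)\ge q^2/(2K^2)$. The same argument applies to the left tail, so $\PP(\tau_i\le v)\le C\sqrt v$. Let $\tau_*$ be the $(\lfloor\eta n\rfloor+1)$th smallest of the $\tau_i$. For small $v$ we get $\PP(\tau_*\le v)\le2^n(C\sqrt v)^{\eta n}$, and so $1/\tau_*=\cO(1)$.

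Let $\bar\ell=n^{-1}\sum_i\ell(\xi_i)$. Jensen's inequality gives $\E e^{p\bar\ell}\le(\E e^{\ell(\xi_1)/K})^{pK}$ for $n\ge pK$. Hence $w_*=K^{-1}e^{-K\bar\ell/\eta}$ satisfies $1/w_*=\cO(1)$. Since $\sum_i\ell(r_i)\le n\bar\ell$, at most $\eta n$ indices have $\ell(r_i)>\bar\ell/\eta$. By Assumption~\ref{ass:loss}, there is therefore a set $N$ of $m$ indices on which
\[
\psi'(r_i)\ge w_*,\qquad|\psi_i|\ge w_*|r_i|,\qquad\tau_i\ge\tau_* .
\]
Also $|r_N|\ge s_*\sqrt n\,(1+|\hth|^2)^{1/2}$. The bound $\psi'\le K$ gives $\psi^2\le2K\ell$, so $|\bpsi|^2\le2Kn\bar\ell$. Together these show that $\hth=\cO(1)$, that $H\succeq w_*s_*^2n\,\Id$, and that $Q\ge\tau_*w_*^2s_*^2n$.

Next, $A=W^{1/2}(\Id-\Pi)W^{1/2}$, where $\Pi$ is an orthogonal projection of rank $d$. Hence $\sum_i\tau_iA_{ii}\ge\tau_*w_*(m-d)$.

Finally, let $\hth^{(i)}$ be the estimator computed without observation $i$. It is independent of $(x_i,\xi_i)$, and it is $\cO(1)$ by the bound just proved, with a slightly larger $\kappa$. Comparing the two minimization problems gives $\ell(r_i)\le\ell(\xi_i-x_i^\top\hth^{(i)})$. Therefore $|\psi_i|\le K|\xi_i-x_i^\top\hth^{(i)}|=\cO(1)$.
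\end{IEEEproof}

\subsubsection{Derivatives and Concentration}
Differentiating $X^\top\bpsi=0$ gives
\begin{align}
\rmd\hth&=H^{-1}\big[(\rmd X)^\top\bpsi+X^\top W(\rmd\xi-(\rmd X)\hth)\big],\label{eq:dtheta}\\
\rmd\bpsi&=A(\rmd\xi-(\rmd X)\hth)-WXH^{-1}(\rmd X)^\top\bpsi .\label{eq:dpsi}
\end{align}
Here $0\preceq A\preceq K\Id$ and $\|WXH^{-1}\|^2\le K\|H^{-1}\|$. By Lemma~\ref{lem:basic}, the Jacobians with respect to all the data satisfy
\begin{equation}\label{eq:jac}
\nabla\hth=\cO(n^{-1/2}),\qquad\nabla\bpsi=\cO(1).
\end{equation}
The gradient of $P$ is made up of the vectors $(\tau_i'\rho_i\psi_i)_i$ and $(\tau_i\rho_i'\psi_i)_i$, and the image of $(\tau_i\rho_i)_i$ under the transposed Jacobian of $\bpsi$. Each is $\cO(\sqrt n)$. The same reasoning applies to $Q$. With $\beta=P/Q$, we obtain from \eqref{eq:poincare}
\begin{equation}\label{eq:conc}
P-\E P=\cO(\sqrt n),\quad Q-\E Q=\cO(\sqrt n),\quad\beta=\cO(1),\quad\nabla\beta=\cO(n^{-1/2}).
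\end{equation}
The summands of $M$ are independent and centered, because $\E\rho_i^2=\E\rho_i'$. So $M=\cO(\sqrt n)$.

\subsubsection{A Flow That Fixes the Residuals}
Regard a vector field $V$ on the data as a first-order differential operator. Its divergence $\delta(V)$ is defined by $\E[VG]=\E[G\,\delta(V)]$. Write $\partial_i=\partial/\partial\xi_i$ and $\partial_{ij}=\partial/\partial X_{ij}$. Then
\begin{equation}\label{eq:rules}
\delta(\partial_i)=\rho_i,\qquad\delta(\tau_i\partial_{ij})=X_{ij},\qquad\delta(GV)=G\,\delta(V)-VG .
\end{equation}
Put
\begin{equation}\label{eq:V}
t=\hth_j,\qquad\cD_i=\partial_{ij}+t\,\partial_i,\qquad u_i=\beta\psi_i-\rho_i,\qquad
V=\sum_iX_{ij}\partial_i+\sum_iu_i\tau_i\cD_i .
\end{equation}
The first sum in $V$ adds column $j$ to the response. The second changes that column and the response together, without changing the fit.

\begin{prop}\label{prop:flow}
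We have $V\hth=e_j$, and
\begin{equation}\label{eq:div}
\delta(V)=t\,(P^2/Q-M)+R,\qquad R=\cO(1).
\end{equation}
\end{prop}
\begin{IEEEproof}
By \eqref{eq:dtheta}, $\sum_iX_{ij}\partial_i\hth=H^{-1}X^\top WXe_j=e_j$. Along $\cD_i$ we have $\rmd\xi-(\rmd X)\hth=0$. Thus, with $b=WXH^{-1}e_j$,
\[
\cD_i\hth=\psi_iH^{-1}e_j,\qquad\cD_i\bpsi=-\psi_ib .
\]
Since $\sum_iu_i\tau_i\psi_i=\beta Q-P=0$, the second sum in $V$ annihilates $\hth$. This proves $V\hth=e_j$.

From \eqref{eq:rules} and the last display,
\[
\delta(\tau_i\cD_i)=X_{ij}+\tau_i(t\rho_i-\partial_it),\qquad
\cD_iu_i=\psi_i\cD_i\beta-\beta\psi_ib_i-t\rho_i' .
\]
Therefore
\begin{align}
\delta(V)&=\sum_iX_{ij}(\rho_i+u_i)+t\sum_i\tau_i(\rho_iu_i+\rho_i')+R,\notag\\
R&=\sum_i\tau_i\big(\beta\psi_ib_i-u_i\,\partial_it-\psi_i\,\cD_i\beta\big).\label{eq:R}
\end{align}
The first sum equals $\beta\sum_iX_{ij}\psi_i$, which vanishes by the estimating equation. The second equals $\beta P-M$. Each of the three terms of $R$ is the inner product of a vector of size $\cO(\sqrt n)$ with one of the vectors $b$, $(\partial_it)_i$, $(\cD_i\beta)_i$. These are $\cO(n^{-1/2})$ by Lemma~\ref{lem:basic}, \eqref{eq:jac} and \eqref{eq:conc}.
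\end{IEEEproof}

\subsubsection{Identifying the Variance}
Integration by parts in $\xi_i$ gives $\E P=\E\sum_i\tau_iA_{ii}$, and likewise $\E\sum_i\rho_i\psi_i=\E\tr A$. By Lemma~\ref{lem:basic} and Jensen's inequality, $\E P$ and $\E Q$ lie in $[cn,Cn]$. Hence \eqref{eq:conc} gives
\[
\Lambda:=\frac{P^2/Q-M}n=\lambda_j+\cO(n^{-1/2}),\qquad\lambda_j:=\frac{(\E P)^2}{n\,\E Q}\in[c,C].
\]
By \eqref{eq:poincare} and \eqref{eq:jac}, $t-\E t=\cO(n^{-1/2})$. Since $\E\,\delta(V)=0$, \eqref{eq:div} gives $\E[\Lambda t]=O(1/n)$. Thus $\E\Lambda\,\E t=O(n^{-1/2})$, and we conclude that
\begin{equation}\label{eq:tsmall}
\hth_j=\cO(n^{-1/2}).
\end{equation}

It remains to remove the weights $\tau_i$ from $\lambda_j$. Let $\Psi(y)$ be the vector $\bpsi$ obtained by regressing a response $y$ on the columns other than $j$. By \eqref{eq:dpsi} for that smaller design, $\Psi$ is $K$-Lipschitz. We have $\bpsi=\Psi(\xi-tXe_j)$. So $\bpsi^\circ=\Psi(\xi)$ satisfies $|\bpsi-\bpsi^\circ|\le K|t||Xe_j|=\cO(1)$, and in particular $\psi_i^\circ=\cO(1)$. Now $\tau_i$ has mean $1$ and is independent of $(\xi,\bpsi^\circ)$. By Cauchy--Schwarz,
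\begin{align*}
\E P-\E\tr A&=\E\sum_i(\tau_i-1)\rho_i(\psi_i-\psi_i^\circ)=O(\sqrt n),\\
\E Q-\E|\bpsi|^2&=\E\sum_i(\tau_i-1)(\psi_i+\psi_i^\circ)(\psi_i-\psi_i^\circ)=O(\sqrt n).
\end{align*}
Thus $\sigma_n^{-2}=\lambda_j+O(n^{-1/2})$, which bounds $\sigma_n$ above and below. Combining this with \eqref{eq:div} and \eqref{eq:tsmall},
\begin{equation}\label{eq:divfinal}
\delta(V)=n\sigma_n^{-2}\,\hth_j+\cO(1).
\end{equation}

\subsubsection{From the Score to Relative Entropy}
Since $VZ_n=(\sqrt n/\sigma_n)e_j$, \eqref{eq:divfinal} shows that for every test function $\varphi$,
\[
\E\nabla_j\varphi(Z_n)=\E\big[\varphi(Z_n)(Z_{n,j}+R_j)\big],\qquad R_j=\cO(n^{-1/2}).
\]
All first distributional derivatives of the law of $Z_n$ are thus finite measures, so this law has a density $p_n$. Moreover $\nabla_jp_n(z)=-p_n(z)(z_j+\E[R_j\mid Z_n=z])$. Jensen's inequality gives \eqref{eq:coord}, and (F1) gives \eqref{eq:full}.

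The left side of \eqref{eq:subset} is the mean relative entropy, with respect to $Z_S$, of the conditional law of $Z_{n,S}$ given $Z_{n,S^c}$. The logarithmic gradient of that conditional density is $(\nabla_j\log p_n)_{j\in S}$. Applying (F1) conditionally and then \eqref{eq:coord} proves \eqref{eq:subset}. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:classical}}\label{sec:proofcor}
Keep $\theta_0=0$. By \eqref{eq:tsmall}, $\hth=\cO(\sqrt{d/n})$. Expand $\rho_i\psi(\xi_i-x_i^\top\hth)$ and $\psi(\xi_i-x_i^\top\hth)^2$ to first order in $x_i^\top\hth$, and sum over $i$.

In both cases the linear term has the form $\hth^\top\sum_ik(\xi_i)x_i$, with $k$ of at most linear growth. Since $\E|\sum_ik(\xi_i)x_i|^2=nd\,\E k(\xi_1)^2$, its expectation is $O(d)$.

The remainder is at most $C\sum_i(1+|\xi_i|)(x_i^\top\hth)^2\le C\|BX\|^2|\hth|^2$, where $B=\diag((1+|\xi_i|)^{1/2})$. All moments of $\xi_1$ are finite, so $B=\cO(n^{1/6})$. Applying (F3) and \eqref{eq:poincare} conditionally on $\xi$ gives $BX=\cO(n^{1/6}\sqrt d+\sqrt n)=\cO(\sqrt n)$. The remainder is thus $\cO(d)$.

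Using $\E[\rho(\xi_1)\psi(\xi_1)]=\E\psi'(\xi_1)$, we get $\E\tr A=n\E\psi'(\xi_1)+O(d)$ and $\E|\bpsi|^2=n\E\psi(\xi_1)^2+O(d)$. Hence $\sigma_n^{-2}=\sigma^{-2}+O(d/n)$. So \eqref{eq:divfinal} holds with $\sigma$ in place of $\sigma_n$ and with error $\cO(1+d/\sqrt n)$. The last step of the previous proof now applies with $R_j=\cO(n^{-1/2}+d/n)$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}
Again take $\theta_0=0$.

\subsubsection{The Gaussian Model}
Here $\hth$ has the multivariate Student law of $Z/\sqrt{\chi^2_{n-d+1}}$, with independent numerator and denominator. Its covariance is $\Id/(n-d-1)$. Let $G_*$ be centered Gaussian with this covariance. For every nondegenerate Gaussian $G$,
\[
D(\hth\|G)=D(\hth\|G_*)+D(G_*\|G).
\]
With $v=n/(n-d-1)\ge1+d/n$, this gives $D(\sqrt n\,\hth\|Z)\ge\frac d2(v-1-\log v)\ge d^3/(8n^2)$.

Now let $d/n\to\kappa$, and consider the statistic $\sqrt{d/2}\,\log((n-d-1)|\theta|^2/d)$. By the CLT for chi-square variables, it converges in law to $\mathcal N(0,1)$ at $\theta=G_*$, and to $\mathcal N(0,1/(1-\kappa))$ at $\theta=\hth$. Data processing and lower semicontinuity of relative entropy give the stated limit.

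\subsubsection{The Skewed Model}
Let $\Pi$ project onto the span of the columns other than $j$, and let $y=(\Id-\Pi)Xe_j$. Then $\hth_j=y^\top\xi/|y|^2$, so
\[
\E(\sqrt n\,\hth_j)^3=\frac{\E\xi_1^3}{\sqrt n}\;\E\,\frac{n^{-1}\sum_iy_i^3}{(n^{-1}|y|^2)^3}.
\]
Conditioning on $\Pi$ and using \eqref{eq:poincare} gives $\E\sum_i|(\Pi Xe_j)_i|^3\le C\,\E\sum_i\Pi_{ii}^{3/2}\le Cd$. Hence the last ratio tends in probability to $\E X_{11}^3$ when $n\to\infty$ and $d/n\to0$. It is $\cO(1)$, because $y_i=\cO(1)$ and $|y|^{-2}=(H^{-1})_{jj}$. So its expectation converges too. It follows that $|\E Z_{n,j}^3|\ge c/\sqrt n$ for large $n$ and $d\le\kappa_0n$.

Let $q$ and $\phi$ be the densities of $Z_{n,j}$ and $Z_j$. By Cauchy--Schwarz and \eqref{eq:tsmall},
\[
(\E Z_{n,j}^3)^2\le2(\E Z_{n,j}^6+15)\int(\sqrt q-\sqrt\phi)^2\le C\,D(Z_{n,j}\|Z_j).
\]
Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Summing over $j\in S$ finishes the proof. \hfill\IEEEQED

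\subsection{Proof of Theorem~\ref{thm:logistic}}\label{sec:prooflogistic}
There is now no continuous noise to differentiate. Its role is taken by the covariate in the direction of $\theta_0$. This creates an extra error in coordinate $j$, proportional to $\theta_{0,j}$, which a second vector field removes.

Put $\epsilon=\sqrt{d/n}$. We call a quantity \emph{negligible} if it is $O(n^{-p})$ for every $p$, and an event \emph{overwhelming} if its complement has negligible probability. The constant $\kappa_0\le1/4$ will be decreased finitely many times.

\subsubsection{Reduction and Basic Estimates}
Replace $x_i$ by $Y_ix_i$. This does not change the singular values of any set of rows. Since the $U_j$ are even, the new rows have density
\[
\pi(x)=2\varsigma(\theta_0^\top x)\prod_je^{-U_j(x_j)},\qquad-\nabla^2\log\pi\succeq K^{-1}\Id .
\]
By the Bakry--\'Emery criterion \cite{BGL}, $\pi$ has Poincar\'e constant at most $K$. So \eqref{eq:poincare} remains valid.

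The negative log-likelihood is $\sum_i\log(1+e^{-x_i^\top\theta})$. Let $\ell(r)=\log(1+e^r)$ for $|r|\le\log n$, continued by its second-order Taylor polynomials at $\pm\log n$. Then $1/(4n)\le\psi'\le1/4$, the function $\psi'$ is $1$-Lipschitz, and $|\psi(r)|\le1+|r|/n$. Let $\hth$ minimize $\sum_i\ell(-x_i^\top\theta)$, and put
\[
r_i=-x_i^\top\hth,\qquad r_i^0=-x_i^\top\theta_0,\qquad s_i=\varsigma(r_i^0).
\]
Formulas \eqref{eq:dtheta} and \eqref{eq:dpsi} hold with $\xi=0$. By convexity, $\hth$ is the MLE whenever $\max_i|r_i|\le\log n$.

\begin{lem}\label{lem:logbasic}
We have $X=\cO(\sqrt n)$, $H^{-1}=\cO(1/n)$, $\hth-\theta_0=\cO(\epsilon)$ and $r_i-r_i^0=\cO(\epsilon)$. For some $c_0>0$, the event
\begin{equation}\label{eq:good}
|\hth-\theta_0|\le\frac1{8K},\qquad|\bpsi|^2\ge c_0n,\qquad\max_i|r_i|\le\frac12\log n
\end{equation}
is overwhelming.
\end{lem}
\begin{IEEEproof}
The original rows are isotropic and sub-Gaussian. So $\|X\|\le2\sqrt n$ is overwhelming for small $\kappa_0$ \cite[Thm.~4.6.1]{Vershynin}. Apply the argument for \eqref{eq:net} to $X$, with $m=\lceil n/2\rceil$, $L=2$ and a small constant $v$. It shows that, overwhelmingly, every set of at least $n/2$ rows has least singular value at least $v\sqrt n$.

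On these events, if $|\theta-\theta_0|\le1$, at least $3n/4$ indices satisfy $|x_i^\top\theta|\le4(K+1)$. The objective is therefore $cn$-strongly convex on that ball, even after one observation is deleted.

Overwhelmingly $\max_i|r_i^0|\le\log n$, and then the gradient of the objective at $\theta_0$ is $-\sum_is_ix_i$. The vectors $s_ix_i$ are centered and sub-Gaussian. Their sum is thus $\cO(\sqrt{nd})$, and overwhelmingly its norm is at most $C\sqrt n(\sqrt d+\log n)$. For small $\kappa_0$, strong convexity now gives, on an overwhelming event,
\[
|\hth-\theta_0|\le\frac{|\sum_is_ix_i|}{cn}\le\frac1{8K},\qquad H\succeq cn\,\Id,\qquad|\bpsi|^2\ge c_0n .
\]
The corresponding bounds on the error hold for each leave-one-out estimator $\hth^{(i)}$. The objective without observation $i$ has gradient $\psi_ix_i$ at $\hth$, and $|\psi_i|\le2$ on our event. Hence
\[
|x_i^\top(\hth-\hth^{(i)})|\le C|x_i|^2/n .
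\]
The right side is $\cO(\epsilon^2)$, and it is at most $C$ on our event. Since $x_i$ is sub-Gaussian and independent of $\hth^{(i)}$, we obtain the claims about $r_i$ on an overwhelming event.

The complement does not affect any moment bound. Indeed, $\psi'\ge1/(4n)$ everywhere. As in Lemma~\ref{lem:basic}, $X=\cO(\sqrt n)$ and $(X^\top X)^{-1}=\cO(1/n)$, also with one row deleted. So all the quantities above are $\cO(n^C)$, and Cauchy--Schwarz applies.
\end{IEEEproof}

In particular $\psi_i=\cO(1)$, and \eqref{eq:jac} holds. Put $F=\sqrt n(\hth-\E\hth)$. Consider the random variables
\begin{equation}\label{eq:adm}
v^\top F\quad(|v|\le1)\qquad\text{and}\qquad\frac1{\sqrt n}\sum_i\big(k(x_i)q(r_i)-\E[k(x_i)q(r_i)]\big),
\end{equation}
where $q\in\{1,\psi,\psi^2\}$ and $k$ is locally Lipschitz, with $k(x_1)$ and $\nabla k(x_1)$ both $\cO(1)$. Call $T$ \emph{admissible} if it is a linear combination of boundedly many such variables, with bounded coefficients. The argument for \eqref{eq:conc} shows that an admissible $T$ is $\cO(1)$.

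\subsubsection{Localization}
Let $\chi_0(u)=\min\{1,(2-u)_+\}$ and
\[
\chi=\chi_0\big(8K|\hth-\theta_0|\big)\,\chi_0\big(c_0n/|\bpsi|^2\big)\,\chi_0\big(2\max_i|r_i|/\log n\big).
\]
Let $\mathcal E$ be the event that an independent uniform variable on $[0,1]$ is less than $\chi^2$. It is overwhelming, and $\hth$ is the MLE on it. Expectation given $\mathcal E$ is $\tE[\,\cdot\,]=\E[\chi^2\,\cdot\,]/\E\chi^2$. Applying \eqref{eq:rules} to the field $\chi^2V$ gives
\begin{equation}\label{eq:local}
\tE[VG]=\tE\big[G\,(\delta(V)-2V\chi/\chi)\big].
\end{equation}
The gradient of $\chi$ is $\cO(n^C)$, and it vanishes almost everywhere on \eqref{eq:good}. Every field used below has size $\cO(n^C)$ on $\{\chi>0\}$. Hence $\tE(V\chi/\chi)^2$ is negligible. In the next step, all $\cO$ bounds are understood on $\{\chi>0\}$.

\subsubsection{The Score of the Estimator}
We claim that for each $j$ there are a bounded constant $\lambda_j$ and an admissible $T_j$ such that
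\begin{equation}\label{eq:logscore}
\tE\nabla_j\varphi(F)=\tE\big[\varphi(F)(\lambda_jF_j+\theta_{0,j}T_j+R_j)\big],\qquad\tE R_j^2\le C/n,
\end{equation}
for all smooth $\varphi$ with bounded gradient.

Suppose first that $\theta_0-\theta_{0,j}e_j$ has norm at least $|\theta_0|/2$. Let $a$ be the unit vector in its direction, and put $\alpha=a^\top\hth$. Then $a_j=0$, $a^\top\theta_0\ge1/(2K)$, and $\alpha\ge1/(4K)$ on $\{\chi>0\}$. Redefine
\[
\partial_i=-a^\top\nabla_{x_i},\qquad\rho_i=a^\top\nabla\log\pi(x_i),\qquad\rho_i'=\partial_i\rho_i,\qquad t=\hth_j/\alpha .
\]
Let $\tau_i$ be the Stein kernel of $e^{-U_j}$ at $X_{ij}$. Since $U_j'(u)/u\in[K^{-1},K]$, we have $\tau_i\in[K^{-1},K]$. Define $P,Q,M,\beta,u_i,\cD_i$ and $V$ as in Section~\ref{sec:proofmain}, by \eqref{eq:PQM} and \eqref{eq:V}. Note that $Q\ge cn$ on $\{\chi>0\}$.

We repeat the computation of Proposition~\ref{prop:flow}. Formula \eqref{eq:dtheta} and $X^\top\bpsi=0$ give $\sum_iX_{ij}\partial_i\hth=\alpha e_j$. Along $\cD_i$ we have $(\rmd X)\hth=0$, so
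\[
\cD_i\hth=\psi_iH^{-1}(e_j-ta),\qquad\cD_i\bpsi=-\psi_ib,\qquad b=WXH^{-1}(e_j-ta).
\]
Thus $V\hth=\alpha e_j$ and $V\alpha=0$. We still have $\delta(\partial_i)=\rho_i$. The only two changes in the divergence are
\[
\delta(\tau_i\partial_{ij})=X_{ij}-\theta_{0,j}\tau_is_i,\qquad\partial_{ij}\rho_i=-\theta_{0,j}\,\partial_is_i .
\]
Set $P^*=\sum_i\tau_is_i\psi_i$ and $M^*=\sum_i\tau_i(s_i\rho_i-\partial_is_i)$. We obtain
\[
\delta(V)=t(\beta P-M)-\theta_{0,j}(\beta P^*-M^*)+R ,
\]
where $R$ is given by \eqref{eq:R} and is $\cO(1)$ for the same reasons as before. The field $V/\alpha$ sends $\hth$ to $e_j$, and
\begin{equation}\label{eq:logdiv}
\delta(V/\alpha)=n(\Lambda\hth_j-\Lambda^*\theta_{0,j})+\cO(1),\qquad
\Lambda=\frac{\beta P-M}{n\alpha^2},\qquad\Lambda^*=\frac{\beta P^*-M^*}{n\alpha}.
\end{equation}

Both $\Lambda$ and $\Lambda^*$ are rational functions of $\omega=(\alpha,P/n,Q/n,M/n,P^*/n,M^*/n)$. Their denominators involve only $\alpha$ and $Q/n$, which are bounded below on $\{\chi>0\}$ and at $\E\omega$. The variable $\rho_i$ is centered and Lipschitz in $x_i$. The variables $\rho_i'$, $s_i$ and $\partial_is_i$ are bounded and Lipschitz, and $|\tau_i'|\le C|X_{ij}|$. Hence each component of $\sqrt n(\omega-\E\omega)$ is admissible. Taylor expansion at $\E\omega$ gives
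\[
\Lambda=\lambda_j+T/\sqrt n+\cO(1/n),\qquad\Lambda^*=\lambda_j^*+T^*/\sqrt n+\cO(1/n),
\]
with $\lambda_j,\lambda_j^*$ bounded and $T,T^*$ admissible. Integration by parts gives $\E M=0$. Together with Lemma~\ref{lem:logbasic}, it also gives
\[
\E P/n=\E[\tau_1\rho_1s_1]+O(\epsilon)=(a^\top\theta_0)\,\E[\tau_1\varsigma'(r_1^0)]+O(\epsilon)\ge c .
\]
Therefore $\lambda_j\ge c$. With $m_j=\E\hth_j$, equation \eqref{eq:logdiv} becomes
\[
\frac{\delta(V/\alpha)}{\sqrt n}=\sqrt n(\lambda_jm_j-\lambda_j^*\theta_{0,j})+\lambda_jF_j+m_jT-\theta_{0,j}T^*+\cO(n^{-1/2}).
\]
Take $\tE$ on both sides. The means of $F_j,T,T^*$ are negligible, and so is the mean of the left side, by \eqref{eq:local} with $G=1$. The constant term is thus $O(n^{-1/2})$, and $m_j=\lambda_j^*\theta_{0,j}/\lambda_j+O(1/n)$. Now \eqref{eq:local} gives \eqref{eq:logscore} with $T_j=(\lambda_j^*/\lambda_j)T-T^*$.

In the remaining case $|\theta_{0,j}|\ge1/(2K)$. Take $a=\mathrm{sign}(\theta_{0,j})e_j$, define $\alpha,\partial_i,\rho_i$ as above, and let $V_0=\alpha^{-1}\sum_iX_{ij}\partial_i$. Then $V_0\hth=e_j$, and
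\[
\delta(V_0)=\alpha^{-1}\sum_i(X_{ij}\rho_i+a_j)+a_j/\alpha .
\]
The summands are centered. So $\delta(V_0)/\sqrt n$ equals an admissible variable plus $\cO(n^{-1/2})$. This gives \eqref{eq:logscore} with $\lambda_j=0$.

\subsubsection{Removing the Signal Term}
The terms $\theta_{0,j}T_j$ have total second moment $O(1)$, which does not tend to zero. The next lemma shows that they act almost as linear functions of $F$.

\begin{lem}\label{lem:signal}
Every admissible $T$ can be written as $T=v^\top F+\delta(V_1)+\cO(\epsilon)$. Here $v$ is deterministic with $|v|\le C$, and $V_1$ is a vector field of size $\cO(1)$ with $V_1F=\cO(\epsilon)$.
\end{lem}
\begin{IEEEproof}
We first record an averaging estimate. If scalars $\gamma_i$ satisfy $\gamma_i=\gamma(x_i)+\cO(\epsilon)$ with $\gamma(x_i)=\cO(1)$, then
\begin{equation}\label{eq:lln}
\frac1n\sum_i\gamma_ix_i=\E[\gamma(x_1)x_1]+\cO(\epsilon).
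\end{equation}
Indeed, replacing $\gamma_i$ by $\gamma(x_i)$ costs $n^{-1}\|X\|\,\cO(\epsilon\sqrt n)=\cO(\epsilon)$. The resulting i.i.d.\ average has fluctuation $\cO(n^{-1/2})$ in each of its $d$ coordinates.

It suffices to treat the second variable in \eqref{eq:adm}. Let $T^0$ be the same expression with $r_i^0$ in place of $r_i$. Put $v_0=\E[k(x_1)q'(r_1^0)x_1]$, which is bounded. We bound the gradient of $T-T^0+v_0^\top F$ in two parts.

With $\hth$ held fixed, its gradient in row $i$ is
\[
n^{-1/2}\big[(q(r_i)-q(r_i^0))\nabla k(x_i)-k(x_i)(q'(r_i)\hth-q'(r_i^0)\theta_0)\big]=\cO(\epsilon/\sqrt n).
\]
Its derivative in $\hth$ is $\sqrt n\,(v_0-n^{-1}\sum_ik(x_i)q'(r_i)x_i)$, which is $\cO(\epsilon\sqrt n)$ by \eqref{eq:lln}. By \eqref{eq:jac} the full gradient is $\cO(\epsilon)$. So \eqref{eq:poincare} gives
\begin{equation}\label{eq:linearize}
T=T^0-v_0^\top F+\cO(\epsilon).
\end{equation}

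Let $\Phi(x)=\psi(-\theta_0^\top x)x$. Its mean is negligible, and its covariance is at least $c\,\Id$. The latter holds because, for any unit $u$, (F2) shows that $|u^\top x_1|\ge c$ and $|r_1^0|\le C$ hold together with probability at least $1/2$. Projecting in $L^2(\pi)$, write
\[
k(x)q(-\theta_0^\top x)=c_1+v_1^\top\Phi(x)+\zeta(x),\qquad\E\zeta=0,\qquad\E[\zeta\Phi]=0 .
\]
Then $|v_1|\le C$ and $\nabla\zeta(x_1)=\cO(1)$. Apply \eqref{eq:linearize} to the pair $(k,q)=(v_1^\top x,\psi)$, for which $T=0$ by the estimating equation. This shows that the contribution of $v_1^\top\Phi$ to $T^0$ is a linear function of $F$, with bounded coefficient vector, plus $\cO(\epsilon)$. It remains to handle $n^{-1/2}\sum_i\zeta(x_i)$.

Let $(\mathsf P_u)_{u\ge0}$ be the Langevin semigroup of $\pi$. We use two standard facts \cite{BGL}:
\[
\mathrm{Cov}(\zeta,G)=\int_0^\infty\E[\nabla\mathsf P_u\zeta\cdot\nabla G]\,\rmd u,\qquad
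|\nabla\mathsf P_u\zeta|\le e^{-u/K}\,\mathsf P_u|\nabla\zeta| .
\]
They imply that $h=\int_0^\infty\nabla\mathsf P_u\zeta\,\rmd u$ satisfies $h(x_1)=\cO(1)$ and $\E[\zeta G]=\E[h\cdot\nabla G]$. So the field $V_1=n^{-1/2}\sum_ih(x_i)\cdot\nabla_{x_i}$ has size $\cO(1)$ and divergence $n^{-1/2}\sum_i\zeta(x_i)$. By \eqref{eq:dtheta},
\[
V_1F=nH^{-1}\cdot\frac1n\sum_i\big[\psi_ih(x_i)-\psi'(r_i)(h(x_i)^\top\hth)\,x_i\big].
\]
In the first term of the average, replacing $\psi_i$ by $\psi(r_i^0)$ costs $\cO(\epsilon)$, and the resulting i.i.d.\ average is within $\cO(\epsilon)$ of its mean. The second term is covered by \eqref{eq:lln}. The average is therefore within $\cO(\epsilon)$ of $\E[(h\cdot\nabla)\Phi]=\E[\zeta\Phi]=0$.
\end{IEEEproof}

\subsubsection{From the Score to Relative Entropy}
Apply Lemma~\ref{lem:signal} and \eqref{eq:local} to each $T_j$ in \eqref{eq:logscore}. Since $\sum_j(1/n+\theta_{0,j}^2\epsilon^2)\le C\epsilon^2$, we obtain
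\begin{equation}\label{eq:stein}
\tE\nabla\varphi(F)=\tE[(BF+R)\varphi(F)]+\tE[\Delta\nabla\varphi(F)],\qquad
\tE|R|^2+\tE\|\Delta\|_F^2\le C\epsilon^2 .
\end{equation}
Here $R$ is a random vector and $\Delta$ a random matrix. The deterministic matrix $B$ is $\diag(\lambda_j)$ plus a matrix of bounded Frobenius norm, so $\|B\|\le C$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $F$ under $\tE$. We have $\|\Sigma\|\le C$, because $v^\top F=\cO(1)$ uniformly over unit vectors $v$. Taking $\varphi$ constant and then affine in \eqref{eq:stein} gives
\[
|B\mu|\le C\epsilon,\qquad
\|\Id-B\Sigma\|_F=\big\|\tE[R(F-\mu)^\top]+\tE\Delta\big\|_F\le C\epsilon .
\]
The last step uses Bessel's inequality, in the form $\|\tE[R(F-\mu)^\top]\|_F^2\le\|\Sigma\|\,\tE|R|^2$. For small $\kappa_0$ it follows that $\|\Sigma^{-1}\|\le C$ and $\|B-\Sigma^{-1}\|_F\le C\epsilon$. We may thus replace $BF$ by $\Sigma^{-1}(F-\mu)$ and absorb the difference into $R$. After a linear change of variables, $G=\Sigma^{-1/2}(F-\mu)$ satisfies \eqref{eq:stein} with $B=\Id$ and with new $R,\Delta$ obeying the same bound.

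We also have $J(G)\le C$ under $\tE$. Indeed, by \eqref{eq:logscore}, the negative logarithmic gradient of the density of $F$ is within $O(1)$ in $L^2$ of an affine function. By integration by parts, its best affine approximation is $\Sigma^{-1}(F-\mu)$.

Finally, let $G_s=\sqrt{1-s}\,G+\sqrt s\,Z$. Identity \eqref{eq:stein} for $G$ and Gaussian integration by parts give
\[
\tE[\nabla\varphi(G_s)-G_s\varphi(G_s)]=\tE\Big[\Big(\sqrt{1-s}\,R+\frac{1-s}{\sqrt s}\,\Delta Z\Big)\varphi(G_s)\Big].
\]
Hence $J(G_s)\le C(1-s)\epsilon^2/s$. The same computation, with $\Delta=0$ and the exact score of $G$, gives $J(G_s)\le(1-s)J(G)$. By (F1),
\[
D(G\|Z)\le C\int_0^1\min\{1,\epsilon^2/s\}\,\rmd s\le C\,\frac dn\log\frac nd .
\]
Relative entropy is invariant under invertible affine maps, so this is \eqref{eq:logistic}. \hfill\IEEEQED

\section{Conclusion}\label{sec:conclusion}
For regression on independent covariates, the MLE stays Gaussian in relative entropy long after it has ceased to be close to a sum of scores. In the linear model, the classical variance suffices for $d=o(n^{2/3})$. Correcting that one scalar extends the approximation to $d=o(n)$. In the proportional regime the relative entropy stays bounded but need not vanish.

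Several questions remain. Our flow needs continuous, independent design entries, so we do not cover discrete designs, an intercept, or general log-concave rows. Convexity makes the estimator differentiable in the data. For Cauchy noise the global maximizer can jump, and the jumps would add terms to the divergence. We do not know whether the logarithm, the symmetry of the design, or the lower bound on $|\theta_0|$ is needed in Theorem~\ref{thm:logistic}. Finally, when $d/n$ tends to a positive constant, it would be interesting to find the limit of $D(Z_n\|Z)$.

\begin{thebibliography}{99}
\bibitem{BD} L.~P. Barnes and A.~Dytso, ``Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator,'' arXiv:2605.07107, 2026.
\bibitem{Barron} A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, 1986.
\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor, ``On the rate of convergence in the entropic central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~129, 2004.
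\bibitem{JB} O.~Johnson and A.~Barron, ``Fisher information inequalities and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~129, 2004.
\bibitem{CFP} T.~A. Courtade, M.~Fathi, and A.~Pananjady, ``Existence of Stein kernels under a spectral gap, and discrepancy bounds,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~55, 2019.
\bibitem{Maitre} T.~Maitre, ``Improved bounds for the entropic central limit theorem in the log-concave case,'' arXiv:2610.31493, 2026.
\bibitem{DimFree} ``A dimension-free bound for the entropic central limit theorem,'' arXiv:2612.22618, 2026.
\bibitem{Huber} P.~J. Huber, ``Robust regression: asymptotics, conjectures and Monte Carlo,'' \emph{Ann. Statist.}, vol.~1, 1973.
\bibitem{Portnoy85} S.~Portnoy, ``Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation,'' \emph{Ann. Statist.}, vol.~13, 1985.
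\bibitem{Mammen} E.~Mammen, ``Asymptotics with increasing dimension for robust regression with applications to the bootstrap,'' \emph{Ann. Statist.}, vol.~17, 1989.
\bibitem{EBBLY} N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu, ``On robust regression with high-dimensional predictors,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~110, 2013.
\bibitem{DM} D.~Donoho and A.~Montanari, ``High dimensional robust M-estimation: asymptotic variance via approximate message passing,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\bibitem{EK} N.~El~Karoui, ``On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators,'' \emph{Probab. Theory Related Fields}, vol.~170, 2018.
\bibitem{LBE} L.~Lei, P.~J. Bickel, and N.~El~Karoui, ``Asymptotics for high dimensional regression M-estimates: fixed design results,'' \emph{Probab. Theory Related Fields}, vol.~172, 2018.
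\bibitem{BSZ} P.~C. Bellec, Y.~Shen, and C.-H. Zhang, ``Asymptotic normality of robust M-estimators with convex penalty,'' \emph{Electron. J. Stat.}, vol.~16, 2022.
\bibitem{SC} P.~Sur and E.~J. Cand\`es, ``A modern maximum-likelihood theory for high-dimensional logistic regression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~116, 2019.
\bibitem{ZSC} Q.~Zhao, P.~Sur, and E.~J. Cand\`es, ``The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance,'' \emph{Bernoulli}, vol.~28, 2022.
\bibitem{FDL} Y.~Fan, E.~Demirkaya, and J.~Lv, ``Nonuniformity of p-values can occur early in diverging dimensions,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{Portnoy88} S.~Portnoy, ``Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity,'' \emph{Ann. Statist.}, vol.~16, 1988.
\bibitem{SZ} Q.-M. Shao and Z.-S. Zhang, ``Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms,'' \emph{Bernoulli}, vol.~28, 2022.
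\bibitem{CD} M.~Choudhury and D.~Das, ``High dimensional Gaussian and bootstrap approximations in generalized linear models,'' arXiv:2601.09925, 2026.
\bibitem{Kat} A.~Katsevich, ``Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound,'' arXiv:2308.06899, 2023.
\bibitem{Stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol.~2, 1959.
\bibitem{Stein} C.~Stein, \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem{NPS} I.~Nourdin, G.~Peccati, and Y.~Swan, ``Entropy and the fourth moment phenomenon,'' \emph{J. Funct. Anal.}, vol.~266, 2014.
\bibitem{LNP} M.~Ledoux, I.~Nourdin, and G.~Peccati, ``Stein's method, logarithmic Sobolev and transport inequalities,'' \emph{Geom. Funct. Anal.}, vol.~25, 2015.
\bibitem{Dung} N.~T. Dung, ``Rates of Fisher information convergence in the central limit theorem for nonlinear statistics,'' arXiv:2205.14446, 2022.
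\bibitem{Bobkov} S.~G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' \emph{Ann. Probab.}, vol.~27, 1999.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{RV} M.~Rudelson and R.~Vershynin, ``Small ball probabilities for linear images of high-dimensional distributions,'' \emph{Int. Math. Res. Not.}, 2015.
\bibitem{Latala} R.~Lata{\l}a, ``Some estimates of norms of random matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~133, 2005.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.
\end{thebibliography}

\appendices
\section{Log-Concave Designs}
Let $g=e^{-U}$ be a log-concave density with mean $0$ and variance $1$, and let $\bar G(x)=\int_x^\infty g$. It is known that $g\le1$, that $g(0)\ge1/8$, and that each side of the origin has mass at least $1/e$ \cite{LV}. The Poincar\'e constant is at most $12$ \cite{Bobkov}. It remains to bound the Stein kernel, which is locally Lipschitz inside the support. By reflection, it suffices to consider $x\ge0$.

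The hazard rate $g/\bar G$ is nondecreasing, so it is at least $1/8$ on $[0,\infty)$. Hence $\int_x^\infty\bar G\le8\bar G(x)$, and
\[
\tau(x)=\frac{x\bar G(x)+\int_x^\infty\bar G}{g(x)}\le(x+8)\frac{\bar G(x)}{g(x)}\le8(x+8).
\]
Almost everywhere, $\tau'=\tau U'-x$. If $U'(x)>0$, convexity gives $\bar G(x)\le g(x)/U'(x)$, so $\tau(x)U'(x)\le x+8$. If $U'(x)<0$, convexity gives $1/e\le1-\bar G(x)\le g(x)/|U'(x)|$, so $|U'(x)|\le e$. In both cases $|\tau'(x)|\le C(1+x)$ with a universal $C$. This verifies Assumption~\ref{ass:design}.

\end{document}
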